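\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\e}{\epsilon}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathcal B}
\newcommand{\X}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\kr}{\kappa_{\rm rand}}
\newcommand{\ka}{\kappa_{\rm all}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]

\title{On the phase transition of sparse matrices from expander graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We locate the threshold at which a random $n\times N$ binary matrix with $d$ ones per column stops being an $(s,d,\e)$-expander. It is $N=s\exp(dI(sd/n)-1)$ for an explicit function $I$. In the proportional growth asymptotics the relative error of this formula is exponentially small in $d$. For small $\e$, the random construction with the best degree therefore needs about $3.09\,s\log(N/s)/\e^2$ rows as $s$ and $N/s$ grow. We also prove that no construction does much better. When $s=N^{1-o(1)}$, every expander needs about $2.86\,s\log(N/s)/\e^2$ rows, so the optimum is determined to within $8\%$. These results replace a theorem of Bah and Tanner, whose degree bound $d=\mathcal O(\log_s(N/s))$ cannot hold as stated.
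\end{abstract}

\section{Introduction}\label{sec:intro}
A matrix $\A\in\{0,1\}^{n\times N}$ with $d$ ones per column is cheap to store and to apply. If it is the adjacency matrix of an $(s,d,\e)$-expander, then $\A/d$ also nearly preserves the $\ell_1$ norm of $s$-sparse vectors \cite{BGIKS}. This property underlies many guarantees in linear sketching and combinatorial compressed sensing. The number of measurements is $n$, so one wants to know how small $n$ can be, including the constant.

Random constructions go back to Bassalygo and Pinsker \cite{BP}. They give $d=\mathcal O(\log(N/s)/\e)$ and $n=\mathcal O(s\log(N/s)/\e^2)$, see \cite{BMRV,Ber}, and they are the benchmark for explicit constructions \cite{CRVW,GUV,HLMRZ}. Quantitative versions appear in \cite{BM,BT13,BT18}. These rest on a union bound, so their phase transition curves are only sufficient conditions. In the opposite direction, \cite{RT,BMRV,DIPW} bound the order of magnitude of $d$ or $n$ from below. For fixed $d$, the work of Janzer, Sudakov and Tomon \cite{JST} and of Kuang and Wang \cite{KW} on small dense subhypergraphs gives the largest possible $s$ up to polylogarithmic factors. None of these lower bounds addresses the leading constant.

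Our starting point is Theorem 3.1 of Bah and Tanner \cite{BT18}. It asserts that the random matrix is an expander with $n=\mathcal O(s\log(N/s)/\e^2)$ and the smaller degree $d=\mathcal O(\log(N/s)/(\e\log s))$. A standard averaging argument, recalled in Section \ref{sec:compare}, shows that no graph has these parameters as $s\to\infty$. So we do not lower this degree further. We answer the two questions behind that theorem: for which $(s,d,n,N)$ does the random construction work, and how much better could another construction be?

For the first question we prove matching necessary and sufficient conditions for large $d$. For the second we prove a bound for all left-regular graphs, with no assumption on right degrees, girth or spectrum. For $s=N^{1-o(1)}$ and $N/s\to\infty$ it shows that the random construction has the optimal number of rows up to a factor $1.27$ for every $\e<1/2$, and up to a factor $1.08$ for small $\e$. To our knowledge both converse results are new.

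Section \ref{sec:prelim} fixes notation and Section \ref{sec:results} states the results. Section \ref{sec:construct} describes the constructions behind them. Section \ref{sec:discuss} compares them with earlier work and applies them to compressed sensing. The proofs are in Section \ref{sec:proofs}, followed by a conclusion. The appendix lists the tools we quote and derives some elementary inequalities.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Logarithms are natural, $[N]=\{1,\dots,N\}$, and $(n)_k=n(n-1)\cdots(n-k+1)$. For a set $\cS$ of columns, $\Gamma(\cS)$ is the set of rows in which some column of $\cS$ has a one. We write
\[
D(q\|y)=q\log\frac qy+(1-q)\log\frac{1-q}{1-y},\qquad h(\theta)=\theta\log\theta-\theta+1 .
\]
Expressions such as $j\log(es/j)$ are zero at $j=0$. Within proofs, $c$ and $C$ are positive constants that may change from line to line.

\subsection{Definitions}
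\begin{definition}[Expander matrices]
Let $\e\in(0,\frac12)$ and $s\le N$. The set of $n\times N$ binary matrices with $d$ ones per column is $\B=\B(N,n;d)$. Its subset $\X=\X(N,n;s,d,\e)$ consists of the matrices with $|\Gamma(\cS)|\ge(1-\e)d|\cS|$ whenever $|\cS|\le s$. A draw from $\B$ is always uniform. The \emph{load} is $\lambda=sd/n$.
\end{definition}

Let $u=u(\e)$ be the positive root of $1-e^{-u}=(1-\e)u$. Above load $u$, even a typical set of $s$ random columns fails to expand. We have $2\e\le u<\log5$ and $u=2\e+\mathcal O(\e^2)$.

For $R\ge0$ and $y\in[0,1]$, let $Q_R(y)$ be the largest $q\in[y,1]$ with $D(q\|y)\le R$. The set $\{D\le R\}$ is closed and convex. Hence $Q_R$ is continuous, concave and nondecreasing, with $Q_R(0)=0$ and $Q_R(1)=1$.

\begin{definition}[Rate functions]
For $0<\lambda<u$ and $a=(1-\e)\lambda$, put
\begin{align}
I(\lambda)&=\e\log\frac u\lambda+e^{-u}+\frac{1-a}{\lambda}\log(1-a),\label{eq:I}\\
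J(\lambda)&=\sup\Big\{R\ge0:\ \int_0^a\frac{dy}{1-Q_R(y)}\le\lambda\Big\}.\label{eq:J}
\end{align}
The associated row constants are $\kr(\e)=1/\sup_\lambda\lambda I(\lambda)$ and $\ka(\e)=1/\sup_\lambda\lambda J(\lambda)$.
\end{definition}

Differentiation gives
\begin{equation}\label{eq:Iprime}
-\lambda I'(\lambda)=1+\lambda^{-1}\log(1-(1-\e)\lambda).
\end{equation}
The right side decreases strictly from $\e$ to $0$ on $(0,u)$. Also $I(\lambda)\to0$ as $\lambda\to u$. So $I$ is positive and decreasing.

\section{Results}\label{sec:results}
The first theorem gives the threshold of the random construction. Part a) is a union bound with the sharp tail estimate, and part b) is the main point.

\begin{theorem}\label{thm:random}
Fix $\e\in(0,\frac12)$ and $\lambda_0\in(0,u)$. There are $c,C>0$ such that the following holds for all $d,s\ge C$, all $N\ge s$ and all $n$ with $\lambda=sd/n\le\lambda_0$. Let $\A$ be drawn from $\B$, and put
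\[
N_*=s\,e^{dI(\lambda)-1},\qquad \beta=\log(u/\lambda).
\]
\begin{itemize}
\item[a)] If $N\le N_*$, then $\Prob(\A\notin\X)\le s^{-cd}+2(N/N_*)^{s/2}$.
\item[b)] If $N\ge e^{\gamma d}N_*$, where $C\beta^{3/2}(e^{-cd}+s^{-1/4})\le\gamma\le1$, then
\[
\Prob(\A\in\X)\le\exp(-c\gamma^2sd/\beta^2).
\]
\end{itemize}
\end{theorem}

At a fixed load, the critical value of $\log(N/s)$ is thus $(1+o(1))\,dI(\lambda)$ whenever $d,s\to\infty$. If also $s/d^4\to\infty$, the critical value of $N$ itself is $(1+o(1))N_*$. In the \emph{proportional growth asymptotics} of \cite{BT18}, where $s/n\to\rho$ and $n/N\to\delta$, we obtain the phase transition curve in closed form.

\begin{corollary}\label{cor:curve}
Fix $\e\in(0,\frac12)$ and a compact set $\Lambda\subset(0,u)$. There are $c,C>0$ with the following property. Fix $d\ge C$ and $\rho$ with $d\rho\in\Lambda$, and put
\[
\delta_*(\rho;d,\e)=\rho^{-1}e^{1-dI(d\rho)} .
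\]
In the proportional growth asymptotics, $\Prob(\A\in\X)\to1$ if $\delta>\delta_*$, and $\Prob(\A\in\X)\to0$ if $\delta<(1-e^{-cd})\delta_*$.
\end{corollary}

The second theorem concerns every matrix in $\B$.

\begin{theorem}\label{thm:all}
Fix $\e\in(0,\frac12)$, $\lambda\in(0,u)$ and $R>J(\lambda)$. There is $K$ such that $\X(N,n;s,d,\e)$ is empty whenever
\[
d\ge K,\qquad s\ge e^{Kd},\qquad n\le sd/\lambda,\qquad N\ge se^{Rd}.
\]
\end{theorem}

The condition $s\ge e^{Kd}$ is automatic in the proportional growth asymptotics with $d$ fixed. The next lemma shows that the two theorems are close. Define
\begin{align*}
c_{\rm rand}&=\min_{0<x<1}\frac1{2x(\log(1/x)-1+x)}\approx3.09,\\
c_{\rm all}&=\inf_{\theta>1}\frac1{4h(\theta)}\Big(\theta+h(\theta)^2\int_\theta^\infty\frac{dt}{h(t)^2}\Big)^2\approx2.86 .
\end{align*}
The decimals are numerical evaluations, with minimizers near $x=0.203$ and $\theta=3.6$.

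\begin{lemma}\label{lem:constants}
For all $\e\in(0,\frac12)$ and $\lambda\in(0,u)$ we have $J(\lambda)\le1.27\,I(\lambda)$, and hence $\kr\le1.27\,\ka$. Moreover,
\[
(1-\mathcal O(\e))\,c_{\rm rand}\le\e^2\kr(\e)\le c_{\rm rand},\qquad
\e^2\ka(\e)\ge(1-7\e)\,c_{\rm all}.
\]
\end{lemma}

Optimizing over the degree gives the sample complexity.

\begin{corollary}\label{cor:rows}
Fix $\e\in(0,\frac12)$ and $\gamma\in(0,1)$. Let $s\to\infty$ and $L=\log(N/s)\to\infty$.
\begin{itemize}
\item[a)] If $n\ge(1+\gamma)\kr sL$, then $\Prob(\A\in\X)\to1$ for a suitable $d=\Theta(L)$.
\item[b)] If $n\le(1-\gamma)\kr sL$, then $\Prob(\A\in\X)\to0$ for every choice of $d$.
\item[c)] If $n\le(1-\gamma)\ka sL$ and $L=o(\log s)$, then $\X$ is eventually empty for every choice of $d$.
\end{itemize}
\end{corollary}

\section{Construction}\label{sec:construct}
We first bound the probability that one set fails to expand. The exponent is the classical one for the occupancy problem \cite{KMPS}. We include a short proof because we need it for columns with distinct entries and with no polynomial factor.

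\begin{lemma}\label{lem:tail}
Let $\A$ be drawn from $\B$, let $|\cS|=k$, and suppose $\lambda=kd/n<u$. Then
\[
\Prob\big(|\Gamma(\cS)|\le(1-\e)kd\big)\le e^{-kdI(\lambda)}.
\]
\end{lemma}

\begin{proof}
Put $x=\lambda/u$, $a=(1-\e)\lambda=x(1-e^{-u})$ and $p=xe^{-u}/(1-a)<1$. Let $\cR$ contain each row independently with probability $p$. Using $y^{m}\le(m/eu)^me^{uy}$ with $m=kd$, we get
\[
\E\,p^{|\Gamma(\cS)|}=\Prob(\Gamma(\cS)\subseteq\cR)\le\E\,(|\cR|/n)^{kd}\le(x/e)^{kd}(1-p+pe^u)^n=(x/e)^{kd}(1-a)^{-n}.
\]
By Markov's inequality the probability in question is at most $p^{-an}(x/e)^{kd}(1-a)^{-n}$. This equals $e^{-kdI(\lambda)}$, because $\lambda-au=\lambda e^{-u}$.
\end{proof}

For the converse we must construct a set that does not expand. We compare $s$ random columns with $s$ columns planted inside a hidden set of rows, and bound the second moment of a truncated likelihood ratio. This general scheme is used, for example, in \cite{MNSZ}. Here the logarithm of the likelihood ratio of $k$ planted columns is close to a strictly convex function of $k$. As a result, only overlaps within $se^{-cd}$ of $0$ or $s$ matter.

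\begin{proposition}\label{pro:second}
In the setting of Theorem \ref{thm:random} there are $c_1,C_1>0$, depending only on $\e$ and $\lambda_0$, with the following property. Suppose $s^{-1/4}\le\zeta\le\frac14$ and $N\ge s+e^{C_1\beta\zeta d}N_*$. Then, with probability at least
\[
\exp\big[-C_1\beta sd\,(e^{-c_1d}+s^{-1/2})\big],
\]
some set $\cS$ of $s$ columns has $|\Gamma(\cS)|\le(1-\e-c_1\zeta)sd$.
\end{proposition}

Concentration of measure turns this small probability into Theorem \ref{thm:random} b), following an idea of Frieze \cite{Fri}.

For an arbitrary matrix we build the set in rounds. Each round selects columns that have unusually many ones in the rows already covered. This resembles the incremental greedy procedure of Gamarnik and Li \cite{GL} for Gaussian matrices. In a fixed matrix, however, the events that different rows are covered can be strongly dependent. We keep every selection rule monotone, so that these events are positively correlated. The next lemma says that such dependence does no harm.

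\begin{lemma}\label{lem:select}
Fix $R>0$ and $\eta\in(0,\frac12)$, and let $d$ be large in terms of $R$ and $\eta$. Let $X_1,\dots,X_d$ be $\{0,1\}$-valued nondecreasing functions of finitely many independent real random variables, with means $p_1,\dots,p_d$. Then there is a nondecreasing $f:\{0,1\}^d\to[0,e^{(R+\eta)d}]$ with
\[
\E f(X)=1\qquad\text{and}\qquad\E[f(X)X_v]\ge Q_R(p_v)-\eta\quad\text{for all }v\in[d].
\]
\end{lemma}

Thus a row that is covered with probability $y$ is covered with probability about $Q_R(y)$, or more, given that a specified column through it is selected. This leads to the equation
\[
F_R'=1-Q_R(F_R),\qquad F_R(0)=0 .
\]
Its solution on $[0,\infty)$ is unique, nondecreasing, concave and at most $1$. It first reaches a level $a$ at time $\int_0^ady/(1-Q_R(y))$, if it reaches it at all.

\begin{proposition}\label{pro:greedy}
Fix $R>0$ and $\eta=1/T$, where $T\ge3$ is an integer. There is $K$ such that, if $d\ge K$, $s\ge e^{Kd}$, $N\ge se^{(R+2\eta)d}$ and $\X(N,n;s,d,\e)\neq\emptyset$, then
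\[
1-\e\le\frac{F_R(sd/n)}{sd/n}+5\eta .
\]
\end{proposition}

\section{Discussion}\label{sec:discuss}
\subsection{Comparison to other constructions}\label{sec:compare}
We begin with the degree claimed in \cite{BT18}. The following is the standard averaging bound for dispersers, cf.\ \cite{RT}.

\begin{lemma}\label{lem:crude}
If $s\ge4$ and $\X\ne\emptyset$, then $\lambda=sd/n<2$ and $\log(N/s)\le d\log(4/\lambda)$.
\end{lemma}

\begin{proof}
Any $s$ columns meet more than $sd/2$ rows. So $\lambda<2$, and a set of $m=\lfloor sd/2\rfloor$ rows contains the supports of fewer than $s$ columns. A random such set contains a given support with probability $(m)_d/(n)_d\ge(\lambda/4)^d$. Hence $N(\lambda/4)^d\le s$.
\end{proof}

If $n\le Cs\log(N/s)$, then $R=\log(N/s)/d$ satisfies $R\le\log(4CR)$, and so $d=\Omega(\log(N/s))$. This rules out the parameters of \cite[Theorem 3.1]{BT18} for fixed $\e$ and $s\to\infty$. The factor $\log s$ there comes from treating the quantity $\eta$ in \cite[Proposition 6.2]{BT18} as a constant over all levels of the dyadic splitting. In the notation of that paper, it is $\mathcal O(a_i/n)$ at level $i$.

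For fixed $d$ the failure probability is not exponentially small in $n$ either, since two given columns coincide with probability $\binom nd^{-1}$. This also shows that, at a fixed load, the term $s^{-cd}$ in Theorem \ref{thm:random} has the right form.

The usual tail bound $(e\lambda/\e)^{\e ds}$, as in \cite{Ber}, gives the constant $e^2\approx7.39$ in front of $s\log(N/s)/\e^2$. Lemma \ref{lem:tail} lowers it to $c_{\rm rand}$. By Corollary \ref{cor:rows} b), no analysis of the ensemble $\B$ can improve on $\kr$. By part c), in its range no other ensemble and no algebraic construction can improve on $\ka$.

\subsection{Implications for combinatorial compressed sensing}
Many recovery guarantees for $s$-sparse vectors assume a $(ks,d,\e)$-expander, with $k$ and $\e$ depending on the algorithm. By Corollary \ref{cor:rows}, the random construction starts to meet this hypothesis at $n\sim k\,\kr(\e)\,s\log(N/s)$. Table \ref{tab} evaluates this constant for four conditions listed in \cite[Table 1]{BT18}. The figures are thresholds for the hypotheses. The algorithms themselves may succeed with fewer rows.

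\begin{table}[h]
\centering
\caption{Row constants at the limiting value of $\e$, to two significant digits.}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
Algorithm & $\e$ & $k$ & $k\,\kr(\e)$\\ \hline
Expander $\ell_0$-decoding & $1/4$ & $1$ & $35$\\
Expander recovery & $1/4$ & $2$ & $70$\\
$\ell_1$-minimization & $1/6$ & $2$ & $180$\\
Expander iterative hard thresholding & $1/12$ & $3$ & $1200$\\ \hline
\end{tabular}
\end{table}

\section{Proofs}\label{sec:proofs}
For $x\in(0,1)$ and $t\ge0$ we write
\[
q_t=1-e^{-t},\qquad D_t(x)=D(q_t\|xq_t),\qquad z_t(x)=\log\frac{1-xq_t}{x(1-q_t)} .
\]
The facts \eqref{eq:Dz}--\eqref{eq:poisson} about these functions are derived in Appendix \ref{sec:ineq}. By Appendix \ref{sec:tools}, a random column is a function of $d$ independent variables, each of which changes any $|\Gamma(\cS)|$ by at most one.

\subsection{Theorem \ref{thm:random}}
a) By \eqref{eq:Iprime} there is $c_0>0$ with $I(k\lambda/s)\ge I(\lambda)+c_0\log(s/k)$ for $k\le s$. Single columns always expand. Lemma \ref{lem:tail} and $\binom Nk\le(eN/k)^k$ therefore give
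\[
\Prob(\A\notin\X)\le\sum_{k=2}^s(N/N_*)^k(k/s)^{(c_0d-1)k}.
\]
For $2\le k\le s/2$, concavity of $k\log(s/k)$ gives $(k/s)^k\le1/s$. These terms sum to at most $s^{2-c_0d}$. For $k>s/2$ we have $(k/s)^k\le e^{-(s-k)/2}$. These terms sum to at most $2(N/N_*)^{s/2}$ once $c_0d\ge3$.

b) Put $C_2=\max\{2C_1,4/\log(u/\lambda_0)\}$ and $\zeta=\gamma/(C_2\beta)\le\frac14$. In the theorem take $c\le\min\{c_1/2,I(\lambda_0)\}$ and take $C$ large. Then $\zeta\ge s^{-1/4}$, $\gamma\ge e^{-cd}$, and
\begin{equation}\label{eq:zeta}
c_1^2\zeta^2/8\ge C_1\beta(e^{-c_1d}+s^{-1/2}).
\end{equation}
Also $N\ge e^{\gamma d/2}N_*+\gamma dN_*/2\ge e^{C_1\beta\zeta d}N_*+s$, so Proposition \ref{pro:second} applies. Call its event $\mathcal F$.

View $\A$ as a function of $Nd$ independent variables. Take an outcome in $\mathcal F$, with its set $\cS$. Any outcome with $\A\in\X$ differs from it in at least $c_1\zeta sd$ of the $sd$ variables that belong to $\cS$. Its convex distance from $\{\A\in\X\}$ is therefore at least $c_1\zeta\sqrt{sd}$. Talagrand's inequality gives
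\[
\Prob(\A\in\X)\Prob(\mathcal F)\le\exp(-c_1^2\zeta^2sd/4).
\]
By \eqref{eq:zeta}, $\Prob(\A\in\X)\le\exp(-c_1^2\zeta^2sd/8)$, as required. \hfill$\square$

\subsection{Proposition \ref{pro:second}}
Constants depend only on $\e$ and $\lambda_0$. Note that $\beta\ge\log(u/\lambda_0)>0$.

\paragraph{The planted law.}
Put $r=\lfloor(1-\zeta)sd/u\rfloor$, $\tilde u=sd/r$ and $\tilde x=r/n$. For large $s$,
\[
u\le\tilde u\le(1+4\zeta)u\le2u,\qquad\beta\le\log(1/\tilde x)\le\beta+4\zeta,\qquad d/r\le\tfrac12 .
\]
By \eqref{eq:Iavg} and \eqref{eq:Dbounds},
\begin{equation}\label{eq:Itilde}
\tilde I:=\frac1{\tilde u}\int_0^{\tilde u}D_t(\tilde x)\,dt\le I(\lambda)+C\beta\zeta .
\end{equation}
In the planted law we draw a uniform set $\cR$ of $r$ rows, and then draw columns independently as uniform $d$-subsets of $\cR$. For a set $\cT$ of $k$ columns with $|\Gamma(\cT)|=w$, its density with respect to the uniform law is
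\[
W(\cT)=\frac{(r)_w}{(n)_w}\left(\frac{(n)_d}{(r)_d}\right)^k .
\]
Let $\nu=1-d/r$. The planted mean of $|\Gamma(\cT)|$ is $m_k=r(1-\nu^k)$. Since $0\le e^{-kd/r}-\nu^k\le kd^2/(2r^2)$,
\[
y_k:=rq_{kd/r}\le m_k\le y_k+Cd\qquad(k\le s).
\]
The function $r\mapsto r(1-e^{-sd/r})$ equals $(1-\e)sd$ at $r=sd/u$. To the left of that point its derivative is at least $1-(1+u)e^{-u}>0$. As $\zeta\ge s^{-1/4}$ and $s$ is large,
\begin{equation}\label{eq:margin}
m_s+\sqrt{sd}\le(1-\e-c\zeta)sd .
\end{equation}

\paragraph{Truncation.}
For $0\le k\le s$ write $j=\min\{k,s-k\}$ and $b_j=2j\sqrt{d\log(es/j)}$. Call a set $\cT$ of $k$ columns \emph{regular} if
\[
|\Gamma(\cT)|\ge m_k-e^{4u}(b_j+\sqrt{sd}).
\]
Call a set $\cS$ of $s$ columns \emph{good} if $|\Gamma(\cS)|\le m_s+\sqrt{sd}$ and all its subsets are regular. We claim that a planted $\cS$ is good with probability at least $\frac12$.

Condition on $\cR$ and apply McDiarmid's inequality three times.
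\begin{itemize}
\item We have $\big||\Gamma(\cS)|-m_s\big|\le\sqrt{sd}$, except with probability $2e^{-2}$.
\item A given $\cT\subset\cS$ of size $j\in[1,s/2]$ has $|\Gamma(\cT)|\ge m_j-b_j$, except with probability $(es/j)^{-8j}$.
\item A given $\cT\subset\cS$ of size $s-j$, with $j\in[1,s/2]$, has $r-|\Gamma(\cS)|\ge(r-|\Gamma(\cT)|)\nu^j-b_j$, except with probability $(es/j)^{-8j}$. Here we also condition on the columns in $\cT$.
\end{itemize}
There are at most $(es/j)^j$ sets of each kind. The total failure probability is thus at most $2e^{-2}+2\sum_{j\ge1}e^{-7j}<\frac12$. The second event makes the small subsets regular. The first and third give
\[
r-|\Gamma(\cT)|\le r\nu^{s-j}+\nu^{-j}(b_j+\sqrt{sd}).
\]
Since $\nu^{-s}\le e^{2\tilde u}\le e^{4u}$, the large subsets are regular too. This proves the claim.

\paragraph{The density of a regular set.}
Let $\cT$ be regular, of size $k$, with $w=|\Gamma(\cT)|\le r$. (If $w>r$ then $W(\cT)=0$.) The function $\psi(y)=\log\frac{r-y}{n-y}$ is negative and decreasing on $[0,r)$. On $[0,y_s]$ it satisfies $|\psi|\le\log(1/\tilde x)+\tilde u\le C\beta$. Hence
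\[
\log\frac{(r)_w}{(n)_w}\le\int_0^{(w-1)_+}\psi\le\int_0^{y_k}\psi+C\beta(b_j+\sqrt{sd}).
\]
Also $k\log\frac{(n)_d}{(r)_d}\le kd\log\frac n{r-d}\le kd\log(1/\tilde x)+Cd$. Substituting $y=rq_t$ and using \eqref{eq:Dz},
\[
kd\log(1/\tilde x)+\int_0^{y_k}\psi=r\int_0^{kd/r}D_t(\tilde x)\,dt=:\phi(k).
\]
We have $\phi(0)=0$ and $\phi(s)=sd\tilde I$. By \eqref{eq:Dbounds} and $\tilde x\le\lambda_0/u<1$, we also have $\phi''\ge c\beta d/s$ on $[0,s]$. So $\phi(k)\le kd\tilde I-c\beta jd$, and
\begin{equation}\label{eq:W}
\log W(\cT)\le kd\tilde I-c\beta jd+C\beta(b_j+d\sqrt s)=:\log W_k .
\end{equation}

\paragraph{The second moment.}
Now let $\A$ be drawn from $\B$, and put
\[
Z=\binom Ns^{-1}\sum_{|\cS|=s}W(\cS)\,\one[\cS\text{ is good}].
\]
By the claim, $\E Z\ge\frac12$. Let $\cS\cap\cS'=\cT$ have size $k$. Given the columns in $\cT$, the variables $W(\cS)$ and $W(\cS')$ are independent, each with mean $W(\cT)$. If $\cS$ is good then $\cT$ is regular. Since $\E W(\cT)=1$,
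\[
\E\big[W(\cS)W(\cS')\one[\cS,\cS'\text{ are good}]\big]\le\E\big[W(\cT)^2\one[\cT\text{ is regular}]\big]\le W_k .
\]
So $\E Z^2\le\sum_k\pi_kW_k$, where $\pi_k$ is the probability that two uniform $s$-sets share exactly $k$ elements.

We have $(s)_k\le es\,(s/e)^k(es/j)^j$. For $k\le s/2$ this follows from $(s)_k\le s^k$. For $k>s/2$ it follows from $s!\le es(s/e)^s$ and $j!\ge(j/e)^j$. If $C_1$ is large, the hypothesis and \eqref{eq:Itilde} give $N-s\ge se^{d\tilde I-1}$. Therefore
\[
\pi_k\le\binom sk\frac{(s)_k}{(N-s)^k}\le es\,(es/j)^{2j}e^{-kd\tilde I}.
\]
Multiply by $W_k$ from \eqref{eq:W}. Use $b_j\le\alpha jd+\alpha^{-1}j\log(es/j)$ with a small constant $\alpha$. This gives
\[
\log(\pi_kW_k)\le C\beta\big(j\log(es/j)-cjd+d\sqrt s\big)\le C\beta\big(se^{-cd}+d\sqrt s\big),
\]
where the last step is $j\log(eB/j)\le B$ with $B=se^{-cd}$. Summing over $k$ and applying the Cauchy--Schwarz inequality,
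\[
\Prob(Z>0)\ge\frac{(\E Z)^2}{\E Z^2}\ge\exp\big[-C\beta(se^{-cd}+d\sqrt s)\big].
\]
If $Z>0$ then a good set exists, and \eqref{eq:margin} completes the proof. \hfill$\square$

\subsection{Theorem \ref{thm:all}}
Choose $R'\in(J(\lambda),R)$. By \eqref{eq:J}, $F_{R'}$ has not reached $(1-\e)\lambda$ by time $\lambda$. Choose $\eta=1/T$ so small that $R'+2\eta\le R$ and $F_{R'}(\lambda)/\lambda+5\eta<1-\e$. By concavity, $F_{R'}(t)/t$ is nonincreasing, so the same inequality holds at $sd/n\ge\lambda$. Proposition \ref{pro:greedy}, applied with $R'$, shows that $\X$ is empty. \hfill$\square$

\subsection{Lemma \ref{lem:select}}
Put $M=e^{(R+\eta)d}$. Let $X_1^*,\dots,X_d^*$ be Bernoulli variables with means $p_v$, independent of each other and of $X$.

\paragraph{The independent case.}
Let $\hat p_v=Q_R(p_v)$ if $Q_R(p_v)\ge\eta$, and let $\hat p_v=p_v$ otherwise. Let $\hat P$ be the product law with means $\hat p_v$, and let $V$ be its density with respect to the law of $X^*$. Under $\hat P$, $\log V$ is a sum of $d$ independent terms, each with mean at most $R$.

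A term that is not identically zero has $\hat p_v\ge\eta$ and $0\le\hat p_v\log(\hat p_v/p_v)\le R+1$. Its second moment is therefore at most
\[
(R+1)^2/\eta+(1-\hat p_v)\log^2(1-\hat p_v)\le(R+1)^2/\eta+1 .
\]
By Chebyshev's inequality, the event $\mathcal G=\{V\le M/2\}$ has $\hat P(\mathcal G)\ge1-\eta$ for large $d$. So $f_0=V\one_{\mathcal G}/\hat P(\mathcal G)$ takes values in $[0,M]$, and
\[
\E f_0(X^*)=1,\qquad\E[f_0(X^*)X^*_v]\ge(\hat p_v-\eta)_+\ge Q_R(p_v)-\eta .
\]

\paragraph{Comparison.}
Fix a probability vector $\alpha$ on $[d]$. Put $Y=\sum\alpha_vX_v$ and $Y^*=\sum\alpha_vX_v^*$. Then
\begin{equation}\label{eq:convex}
\E\varphi(Y)\ge\E\varphi(Y^*)\quad\text{for every convex }\varphi .
\end{equation}
This is known for associated variables \cite{DDR}, and we recall the argument. Let $B=b+\sum_{v<i}\alpha_vX_v$ with $b$ constant. Then
\[
\varphi(B+\alpha_iX_i)=\varphi(B)+X_i\,[\varphi(B+\alpha_i)-\varphi(B)].
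\]
The bracket is nondecreasing in the underlying variables. By Harris's inequality, replacing $X_i$ by $X_i^*$ cannot increase the expectation. Doing this for $i=d,\dots,1$, conditionally on the copies already inserted, proves \eqref{eq:convex}.

Choose $y_0$ and $\vartheta\in[0,1]$ so that $f_\alpha=M(\one[Y>y_0]+\vartheta\one[Y=y_0])$ has mean one. It is a nondecreasing function of $X$, and
\begin{align*}
\E[f_\alpha Y]&=y_0+M\,\E(Y-y_0)_+\ge y_0+M\,\E(Y^*-y_0)_+\\
&\ge\E[f_0(X^*)Y^*]\ge\sum_v\alpha_v(Q_R(p_v)-\eta).
\end{align*}
The nondecreasing functions $f:\{0,1\}^d\to[0,M]$ with $\E f(X)=1$ form a compact convex set. For every $\alpha$ we have found one that makes $\sum_v\alpha_v(\E[fX_v]-Q_R(p_v)+\eta)$ nonnegative. By the minimax theorem, a single $f$ does so for all $\alpha$. \hfill$\square$

\subsection{Proposition \ref{pro:greedy}}
Write $F=F_R$ and take $\A\in\X$. By deleting columns we may assume $N=\lceil se^{(R+2\eta)d}\rceil$. Put $\sigma=s/N$. For large $d$ we have $\sigma e^{(R+\eta)d}\le\eta$.

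Let $\Delta=\lceil1/(\eta\sigma)\rceil$. Split each row with $w>\Delta$ ones into $\lceil w/\Delta\rceil$ rows with at most $\Delta$ ones each. No $|\Gamma(\cS)|$ decreases, so the new matrix is still an expander. It has $n'$ rows, where $n\le n'\le n+\eta sd$.

Let $w_v$ be the number of ones in row $v$, and put $\tau_v=\eta\sigma w_v$. Then $\sum_v\tau_v=\eta sd$. For $0\le i\le T$ define
\[
p_v(i)=\min\Big\{1,\ \tau_v\sum_{j=0}^{i-1}\big(F'(j\tau_v)+\eta\big)\Big\}.
\]
Since $F\le1$ and $F'$ is nonincreasing with values in $[0,1]$,
\begin{equation}\label{eq:riemann}
F(i\tau_v)\le p_v(i)\le F(i\tau_v)+2\tau_v .
\end{equation}

\paragraph{The process.}
Attach independent uniform variables $\xi_{\ell,i},\xi_{v,i}\in[0,1]$ to each column $\ell$ and each row $v$, for $0\le i<T$. We construct column sets $\cS_i$ and row sets $\emptyset=\cU_0\subseteq\dots\subseteq\cU_T$ with two properties:
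\begin{itemize}
\item[(i)] $\one[v\in\cU_i]$ is a nondecreasing function of the variables of the rounds before $i$;
\item[(ii)] $\Prob(v\in\cU_i)=p_v(i)$.
\end{itemize}
Suppose they hold for $i$. For each column $\ell$, apply Lemma \ref{lem:select} to the indicators $\one[v\in\cU_i]$, $v\in\Gamma(\{\ell\})$. Let $f_{\ell,i}$ be the resulting function, evaluated at these indicators. Put
\[
\cS_i=\{\ell:\ \xi_{\ell,i}>1-\eta\sigma f_{\ell,i}\}.
\]
Then $\Prob(\ell\in\cS_i)=\eta\sigma$, and the conditional probability given the earlier rounds is at most $\eta^2$. By the lemma and the lower bound in \eqref{eq:riemann},
\begin{align*}
\Prob\big(v\in\cU_i\cup\Gamma(\cS_i)\big)&\le p_v(i)+\sum_{\ell:\ v\in\Gamma(\{\ell\})}\eta\sigma\,\E\big[f_{\ell,i}\one[v\notin\cU_i]\big]\\
&\le p_v(i)+\tau_v\big(1-Q_R(p_v(i))+\eta\big)\\
&\le p_v(i)+\tau_v\big(F'(i\tau_v)+\eta\big).
\end{align*}
The probability on the left is also at most $1$, so it is at most $p_v(i+1)$. Let $\cU_{i+1}$ consist of $\cU_i\cup\Gamma(\cS_i)$ and of the rows $v$ for which $\xi_{v,i}$ exceeds a deterministic threshold. Choose that threshold so that $\Prob(v\in\cU_{i+1})=p_v(i+1)$. Every step is monotone, so (i) and (ii) hold for $i+1$.

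By \eqref{eq:riemann} and Jensen's inequality,
\begin{equation}\label{eq:U}
\E|\cU_T|\le n'F(sd/n')+2\eta sd\le nF(sd/n)+3\eta sd .
\end{equation}

\paragraph{The number of selected columns.}
Let $\cS=\bigcup_i\cS_i$. A column selected in one round is selected again later with conditional probability at most $T\eta^2=\eta$. Summing over the last round in which it is selected,
\[
(1-\eta)\sigma\le\Prob(\ell\in\cS)\le\sigma .
\]
The event $\{\ell\in\cS\}$ depends only on variables within distance $2T$ of $\ell$ in the bipartite graph. At most $(d\Delta)^{2T}$ columns lie within distance $4T$ of $\ell$. Hence $\operatorname{Var}|\cS|\le s(d\Delta)^{2T}$. This is at most $\eta^2s^2$ when $s\ge e^{Kd}$ and $K$ is large. Since $(1-\eta)s\le\E|\cS|\le s$,
\[
\E\min\{|\cS|,s\}\ge\E|\cS|-\sqrt{\operatorname{Var}|\cS|}\ge(1-2\eta)s .
\]
For every outcome, expansion gives $|\cU_T|\ge|\Gamma(\cS)|\ge(1-\e)d\min\{|\cS|,s\}$. Taking expectations and using \eqref{eq:U} proves the proposition. \hfill$\square$

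\subsection{Lemma \ref{lem:constants}}
Put $x=\lambda/u$, $\beta=\log(1/x)$ and $a=(1-\e)\lambda=xq_u$. Write $D_t=D_t(x)$ and $z_t=z_t(x)$, and let $\langle\cdot\rangle$ denote the average over $t\in[0,u]$. Let $R>0$ satisfy the inequality in \eqref{eq:J}.

\paragraph{The factor $1.27$.}
By Lemma \ref{lem:convex} in the appendix, $\varrho\mapsto1/(1-Q_{\varrho^2}(y))$ is convex. For $y=xq_t$, its tangent at $\varrho=\sqrt{D_t}$ gives
\[
\frac1{1-Q_R(xq_t)}\ge e^t+\frac{2e^{2t}\sqrt{D_t}}{z_t}\big(\sqrt R-\sqrt{D_t}\big).
\]
Integrate against $dy=xe^{-t}dt$ and put $g_t=e^tD_t/z_t$. The left side integrates to at most $\lambda$, and the term $e^t$ integrates to exactly $\lambda$. Hence $\sqrt R\,\langle gD^{-1/2}\rangle\le\langle g\rangle$.

By \eqref{eq:Iavg}, $I(\lambda)=\langle D\rangle$. By H\"older's inequality, $\langle g^{2/3}\rangle^3\le\langle gD^{-1/2}\rangle^2\langle D\rangle$. So
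\begin{equation}\label{eq:holder}
R/I(\lambda)\le\langle g\rangle^2/\langle g^{2/3}\rangle^3 .
\end{equation}
Let $G=e^t-1$. Then $z=\beta+\log(1+(1-x)G)$, so $(1+G)\,dz/dG=1-e^{-z}$. By \eqref{eq:Dz}, $g=\beta(1+G)/z-1$. Therefore
\[
\frac{dg}{dG}=\beta\,\frac{z-1+e^{-z}}{z^2}=\beta\int_0^1(1-w)e^{-wz}\,dw ,
\]
which is positive and decreasing. As $g_0=0$, the function $g$ increases and $g/G$ decreases.

Put $H_t=5^{t/u}-1$. The ratio $G/H$ also decreases, because $u<\log5$ and $t/(1-e^{-t})$ is increasing. Let $\hat g=g/\langle g\rangle$ and $\hat H=H/\langle H\rangle$. Then $\hat H-\hat g$ has mean zero and changes sign once, from negative to positive. Since $\hat g^{-1/3}$ decreases, concavity gives
\[
\langle\hat H^{2/3}\rangle-\langle\hat g^{2/3}\rangle\le\tfrac23\big\langle\hat g^{-1/3}(\hat H-\hat g)\big\rangle\le0 .
\]
We may therefore replace $g$ by $H$ in \eqref{eq:holder}. With the integral \eqref{eq:integral}, this gives
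\[
\frac R{I(\lambda)}\le\frac{(4-\log5)^2\log5}{\big(\int_0^{\log5}(e^t-1)^{2/3}dt\big)^3}<\frac{9.2}{1.938^3}<1.27 .
\]

\paragraph{The constant $c_{\rm rand}$.}
We have $\langle q_t\rangle=\e$. So \eqref{eq:Iavg} and \eqref{eq:poisson} give
\[
\e u\,x(\beta-1+x)\le\lambda I(\lambda)\le e^u\e u\,x(\beta-1+x).
\]
Take the supremum over $x$ and use $2\e\le u\le2\e+\mathcal O(\e^2)$.

\paragraph{The constant $c_{\rm all}$.}
We may assume $\e<1/7$. Since $1/(1-Q)\ge1+Q$, the inequality in \eqref{eq:J} gives $\int_0^aQ_R\le\e\lambda$. By concavity, $Q_R(a)\le2\e\lambda/a\le4\e$. In particular $D(Q_R(y)\|y)=R$ for $0<y\le a$.

Put $R'=(1-4\e)R$ and define $\theta(y)>1$ by $y\,h(\theta(y))=R'$. By \eqref{eq:poisson}, $Q_R(y)\ge y\theta(y)$ on $(0,a]$. With $\theta_1=\theta(a)$, integration by parts gives
\[
\e\lambda\ge\int_0^ay\theta(y)\,dy=\frac{a^2}2\Big(\theta_1+h(\theta_1)^2\int_{\theta_1}^\infty\frac{dt}{h(t)^2}\Big)\ge a^2\sqrt{c_{\rm all}h(\theta_1)}=\sqrt{c_{\rm all}a^3R'} .
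\]
Hence $\e^2\ge(1-\e)^3(1-4\e)c_{\rm all}\lambda R\ge(1-7\e)c_{\rm all}\lambda R$. Take the supremum over $R$ and $\lambda$. \hfill$\square$

\subsection{Corollaries \ref{cor:curve} and \ref{cor:rows}}
In Corollary \ref{cor:curve}, $\beta$ is bounded and $N/N_*\to\delta_*/\delta$. Apply Theorem \ref{thm:random}, taking $\gamma=2C\beta^{3/2}e^{-cd}$ in part b), and adjust the constants.

For Corollary \ref{cor:rows} a), let $\lambda_1$ maximize $\lambda I(\lambda)$ and put $d=\lceil(1+\gamma/2)L/I(\lambda_1)\rceil$. Eventually $sd/n\le\lambda_1$, so $N/N_*\le e^{1-\gamma L/2}\to0$. Theorem \ref{thm:random} a) applies.

For b) let $(\kappa,\Psi)=(\kr,I)$, and for c) let $(\kappa,\Psi)=(\ka,J)$. Suppose the statement fails. Pass to a subsequence on which $\X\neq\emptyset$ and, in case b), $\Prob(\A\in\X)$ is bounded away from zero. With $\lambda=sd/n$ and $R=L/d$, the hypothesis and Lemma \ref{lem:crude} give
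\[
\lambda R\ge\frac1{(1-\gamma)\kappa},\qquad\lambda<2,\qquad R\le\log(4/\lambda).
\]
So $(\lambda,R)$ stays in a compact subset of $(0,\infty)^2$. We may assume it converges to $(\bar\lambda,\bar R)$, with $\bar\lambda\bar R>1/\kappa$. In particular $d=\Theta(L)\to\infty$.

There is $\lambda'<\min\{\bar\lambda,u\}$ with $\Psi(\lambda')<\bar R$. If $\bar\lambda\le u$, take $\lambda'$ near $\bar\lambda$ and use $\Psi(\lambda')\le1/(\kappa\lambda')$. If $\bar\lambda>u$, take $\lambda'$ near $u$ and use $\Psi\le1.27I\to0$.

In case b), Theorem \ref{thm:random} b) with $s'=\lfloor\lambda'n/d\rfloor\le s$ in place of $s$ gives $\Prob(\A\in\X)\to0$. In case c) we have $d=o(\log s)$. Theorem \ref{thm:all}, with load $\lambda'$ and a rate in $(J(\lambda'),\bar R)$, then shows that $\X$ is eventually empty. Either way we have a contradiction. \hfill$\square$

\section{Conclusion}
For large degree we have determined when the random construction of expander matrices succeeds. We have also shown that, for $s=N^{1-o(1)}$, its number of rows is within a small explicit factor of the best possible.

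Two questions remain. We do not know whether $J$ can be replaced by $I$ in Theorem \ref{thm:all}, which would make the random construction exactly optimal. The gap resembles the one between Shearer's bound \cite{She} and the independence number of random graphs. We also do not know whether Theorem \ref{thm:all} holds without the condition $s\ge e^{Kd}$, which is used only to bound the variance of $|\cS|$.

\section{Appendix}
\subsection{Key results from the literature}\label{sec:tools}
Let $\omega=(\omega_1,\dots,\omega_m)$ have independent coordinates.
\begin{itemize}
\item \emph{McDiarmid} \cite{McD}. If each coordinate changes $f$ by at most $1$, then $\Prob(f-\E f\ge t)$ and $\Prob(f-\E f\le-t)$ are each at most $e^{-2t^2/m}$.
\item \emph{Talagrand} \cite{Tal}. For an event $\mathcal A$, define the convex distance
\[
d_T(\omega,\mathcal A)=\sup_{\alpha\ge0,\ \|\alpha\|_2\le1}\ \inf_{\omega'\in\mathcal A}\ \sum_i\alpha_i\one[\omega_i\ne\omega_i'].
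\]
Then $\Prob(\mathcal A)\Prob(d_T(\omega,\mathcal A)\ge t)\le e^{-t^2/4}$.
\item \emph{Harris} \cite{Har}. If the coordinates are real and $f,g$ are bounded and nondecreasing, then $\E[fg]\ge\E f\,\E g$.
\end{itemize}

Floyd's method \cite{BF} produces a uniform $d$-subset of $[n]$ from $d$ independent variables. For $j=n-d+1,\dots,n$, draw $t_j$ uniformly from $[j]$. Add $t_j$ to the set if it is absent, and add $j$ otherwise.

Changing one $t_j$ changes the final set by at most one exchange of elements. Indeed, suppose two current sets differ by one exchange. If the next draw lies in both or in neither, they receive the same element. Otherwise one receives $j$ and the other receives the element it lacked, so they again differ by one exchange.

\subsection{Derivation of inequalities}\label{sec:ineq}
Directly from the definitions,
\begin{equation}\label{eq:Dz}
D_t(x)=\log(1/x)-e^{-t}z_t(x).
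\end{equation}
Let $x=\lambda/u$ and $a=xq_u$. The substitution $y=xq_t$ gives
\[
x\int_0^uD_t(x)\,dt=\lambda\log\frac1x+\int_0^a\log\frac{x-y}{1-y}\,dy=(\lambda-a)\log\frac1x+\lambda e^{-u}+(1-a)\log(1-a).
\]
Comparing with \eqref{eq:I},
\begin{equation}\label{eq:Iavg}
I(\lambda)=\frac1u\int_0^uD_t(\lambda/u)\,dt .
\end{equation}
Next,
\begin{equation}\label{eq:Dbounds}
0\le D_t(x)\le\log\frac1x,\qquad0\le-x\,\partial_xD_t(x)\le1,\qquad\partial_tD_t(x)\ge e^{-t}\Big(\log\frac1x-1+x\Big).
\end{equation}
The first follows from \eqref{eq:Dz}. For the second, $-x\,\partial_xD_t=q_t(1-x)/(1-xq_t)$. For the third, $q\mapsto D(q\|xq)$ is convex and has slope $\log(1/x)-1+x$ at $q=0$.

For $0<y\le q<1$ we have $D(q\|y)=\int_y^q\frac{q-w}{w(1-w)}dw$ and $y\,h(q/y)=\int_y^q\frac{q-w}{w}dw$. Hence
\begin{equation}\label{eq:poisson}
y\,h(q/y)\le D(q\|y)\le\frac{y\,h(q/y)}{1-q}.
\end{equation}
With $b=4^{1/3}$, the substitution $w^3=e^t-1$ gives
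\begin{equation}\label{eq:integral}
\int_0^{\log5}(e^t-1)^{2/3}dt=\frac{3b^2}2-\frac12\log\frac{b^2-b+1}{(1+b)^2}-\sqrt3\Big(\arctan\frac{2b-1}{\sqrt3}+\frac\pi6\Big)>1.938 .
\end{equation}

\begin{lemma}\label{lem:convex}
For $y\in(0,1)$, the function $\varrho\mapsto1/(1-Q_{\varrho^2}(y))\in(1,\infty]$ is convex on $[0,\infty)$. Where $q=Q_{\varrho^2}(y)\in(y,1)$, its derivative is $2\varrho/((1-q)^2z)$, with $z=\log\frac{q(1-y)}{y(1-q)}$.
\end{lemma}

\begin{proof}
Put $m=1/(1-q)$ and regard $D=D(q\|y)$ as a function of $m\ge1/(1-y)$. Where finite, the function in the lemma is the inverse of the increasing function $\sqrt D$. So it suffices to show that $\sqrt D$ is concave, that is, $2DD''\le(D')^2$. We have
\[
D'=(1-q)^2z,\qquad D''=(1-q)^3(1-2qz)/q .
\]
The first formula gives the stated derivative. It remains to show that $2D(1-2qz)\le q(1-q)z^2$.

Write $D=qz+\log(1-q+qe^{-z})$. For fixed $q$, this expression and its $z$-derivative vanish at $z=0$. Since $1-q+qe^{-z}\ge e^{-qz}$, its second derivative satisfies
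\[
\frac{q(1-q)e^{-z}}{(1-q+qe^{-z})^2}\le q(1-q)e^{2qz}.
\]
So $2D\le q(1-q)z^2e^{2qz}$, and the claim follows from $1-2qz\le e^{-2qz}$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BT13} B. Bah and J. Tanner, Vanishingly sparse matrices and expander graphs, with application to compressed sensing, \emph{IEEE Trans. Inform. Theory} 59 (2013).
\bibitem{BT18} B. Bah and J. Tanner, On the construction of sparse matrices from expander graphs, arXiv:1804.09212 (2018).
\bibitem{BP} L. A. Bassalygo and M. S. Pinsker, Complexity of an optimum nonblocking switching network without reconnections, \emph{Problemy Peredachi Informatsii} 9 (1973).
\bibitem{BF} J. Bentley and R. Floyd, Programming pearls: a sample of brilliance, \emph{Comm. ACM} 30 (1987).
\bibitem{Ber} R. Berinde, \emph{Advances in sparse signal recovery methods}, Master's thesis, MIT, 2009.
\bibitem{BGIKS} R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss, Combining geometry and combinatorics: a unified approach to sparse signal recovery, arXiv:0804.4666 (2008).
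\bibitem{BMRV} H. Buhrman, P. B. Miltersen, J. Radhakrishnan and S. Venkatesh, Are bitvectors optimal?, \emph{SIAM J. Comput.} 31 (2002).
\bibitem{BM} D. Burshtein and G. Miller, Expander graph arguments for message-passing algorithms, \emph{IEEE Trans. Inform. Theory} 47 (2001).
\bibitem{CRVW} M. Capalbo, O. Reingold, S. Vadhan and A. Wigderson, Randomness conductors and constant-degree lossless expanders, STOC 2002.
\bibitem{DDR} M. Denuit, J. Dhaene and C. Ribas, Does positive dependence between individual risks increase stop-loss premiums?, \emph{Insurance Math. Econom.} 28 (2001).
\bibitem{DIPW} K. Do Ba, P. Indyk, E. Price and D. Woodruff, Lower bounds for sparse recovery, SODA 2010.
\bibitem{Fri} A. Frieze, On the independence number of random graphs, \emph{Discrete Math.} 81 (1990).
\bibitem{GL} D. Gamarnik and Q. Li, Finding a large submatrix of a Gaussian random matrix, \emph{Ann. Statist.} 46 (2018).
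\bibitem{GUV} V. Guruswami, C. Umans and S. Vadhan, Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes, \emph{J. ACM} 56 (2009).
\bibitem{Har} T. E. Harris, A lower bound for the critical probability in a certain percolation process, \emph{Proc. Cambridge Philos. Soc.} 56 (1960).
\bibitem{HLMRZ} J.-T. Hsieh, A. Lubotzky, S. Mohanty, A. Reiner and R. Y. Zhang, Explicit lossless vertex expanders, FOCS 2025.
\bibitem{JST} O. Janzer, B. Sudakov and I. Tomon, Small subgraphs with large average degree, arXiv:2207.02170 (2022).
\bibitem{KMPS} A. Kamath, R. Motwani, K. Palem and P. Spirakis, Tail bounds for occupancy and the satisfiability threshold conjecture, \emph{Random Structures Algorithms} 7 (1995).
\bibitem{KW} P. Kuang and Y. Wang, A phase transition for small dense subhypergraphs, arXiv:2609.23720 (2026).
\bibitem{McD} C. McDiarmid, On the method of bounded differences, in \emph{Surveys in Combinatorics}, 1989.
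\bibitem{MNSZ} E. Mossel, J. Niles-Weed, N. Sun and I. Zadik, A second moment proof of the spread lemma, preprint, 2022.
\bibitem{RT} J. Radhakrishnan and A. Ta-Shma, Bounds for dispersers, extractors, and depth-two superconcentrators, \emph{SIAM J. Discrete Math.} 13 (2000).
\bibitem{She} J. B. Shearer, A note on the independence number of triangle-free graphs, \emph{Discrete Math.} 46 (1983).
\bibitem{Tal} M. Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, \emph{Publ. Math. IH\'ES} 81 (1995).
\end{thebibliography}

\end{document}
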